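\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{theoremA}{Theorem}[section]
\newtheorem{lemmaA}[theoremA]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\HSIC}{HSIC}
\DeclareMathOperator{\KSD}{KSD}
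\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Sharp Minimax Rates of Kernel Discrepancy Estimation:\\
MMD, HSIC, KSD, and Every Quadratic Functional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum mean discrepancy (MMD), the Hilbert-Schmidt independence criterion (HSIC) and kernel Stein discrepancy (KSD) were recently shown to have a minimax lower bound of order $n^{-1/2}$ on general spaces, by perturbing a reference measure with a bounded function. For unbounded kernels this leaves open whether the bound is attained. We determine the minimax risk over all bounded perturbations, for every integrable kernel and reference measure and at finite sample sizes, up to constants that depend on none of these. The rate is $n^{-1/2}$ if and only if the centered kernel is square-integrable. Otherwise it can be polynomially slower than any two-point lower bound and polynomially faster than the rate of mean embedding estimation, which we also determine. The method applies beyond positive definite kernels. We prove that for \emph{every} quadratic functional of a bounded density, on any measurable space, a second-order U-statistic is minimax optimal up to an absolute constant. The lower bounds come from rounding the dual of the bias-variance trade-off, as in Grothendieck's inequality, and simulating the resulting samples from a Gaussian regression.
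\end{abstract}

\noindent\textbf{Keywords:} maximum mean discrepancy, Hilbert-Schmidt independence criterion, kernel Stein discrepancy, minimax rate, quadratic functional, Grothendieck inequality

\section{Introduction}\label{sec:intro}

Kernel discrepancies compare distributions through their means in a reproducing kernel Hilbert space (RKHS). The three standard ones are MMD for two samples \citep{gretton12}, HSIC for dependence \citep{gretton05}, and KSD for goodness of fit \citep{chwialkowski16,liu16}. Many kernels in use are unbounded. This includes most Stein kernels, the exponential kernel, and the kernels that give energy distance and distance covariance \citep{sejdinovic13}.

The usual estimators converge at the rate $n^{-1/2}$ when the kernel is bounded or its features have light tails \citep{gretton12,kalinke25}. Lower bounds of this order were first obtained for special kernels on $\R^k$ \citep{tolstikhin16,tolstikhin17,kalinke24,chamakh24}. \citet{cribeiro26a,cribeiro26b} established them on general topological spaces, allowing unbounded kernels. They fix a reference measure $\P_0$ and apply Le Cam's two-point method to perturbations $(1+\varphi)\P_0$ with $\varphi$ bounded.

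For unbounded kernels these results do not yet identify the minimax rate. The upper bounds need tail conditions, while the lower bounds are stated over all distributions that have a mean embedding. On that class the minimax risk of MMD is infinite (Remark~\ref{rem:disc}). A natural model on which the question has a finite answer is the one where the lower bounds are proved,
\begin{equation}\label{eq:model}
\cP(\P_0)=\Big\{(1+\varphi)\P_0:\ \|\varphi\|_\infty\le1,\ \textstyle\int\varphi\,\dd\P_0=0\Big\}.
\end{equation}
It consists of the distributions whose density with respect to $\P_0$ is at most $2$. We solve the minimax problem on this model. Our \textbf{contributions} are as follows.
\begin{enumerate}[label=(\roman*)]
\item For every integrable $A$, positive definite or not, we find the minimax risk of estimating $\iint A\,\dd\P\,\dd\P$ up to an absolute constant. It is attained by a U-statistic with a modified kernel (Theorem~\ref{th:quad}).
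\item We find the minimax risks of MMD, HSIC, KSD and their squares (Theorem~\ref{th:disc}), and of the mean embedding and the centered cross-covariance operator (Theorem~\ref{th:emb}). We also find the separation rates of the associated tests (Corollary~\ref{cor:test}). None of these bounds loses a logarithmic factor.
\item We show that the lower bound $n^{-1/2}$ for the three discrepancies is attained exactly when the centered kernel is square-integrable (Corollary~\ref{cor:param}). We compute the rate in several cases where it is not (Proposition~\ref{prop:ex}).
\end{enumerate}

Section~\ref{sec:notations} fixes the notation and Section~\ref{sec:results} states the results. The proofs are in Appendix~\ref{sec:proofs}. They rest on the lemmas of Appendix~\ref{sec:aux} and the classical facts listed in Appendix~\ref{sec:ext}.

\section{Notations}\label{sec:notations}

\paragraph{General:} We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The constant $C$ is absolute unless stated otherwise. The Euclidean norm is $|\cdot|$. A map is simple if it is measurable and takes finitely many values. The positive part of a number or of a symmetric matrix is $(\cdot)_+$, and $\preceq$ is the positive semidefinite order. For $p\in\{1,2,\infty\}$, $p'$ is the conjugate exponent, and $\|\cdot\|_{S_p}$ is the trace, Hilbert-Schmidt or operator norm, respectively.

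\paragraph{Probability:} Let $\X$ be a measurable space, for instance a topological space with its Borel sets, and let $\P_0$ be a probability measure on it. Products carry the product $\sigma$-algebra. Unmarked integrals and the norms $\|\cdot\|_p$ refer to $\P_0$ or $\P_0\otimes\P_0$. We set
\[
\B=\{\psi:\|\psi\|_\infty\le1\},\qquad \B_n=\{\eta\in\B:\|\eta\|_2^2\le 1/n\}.
\]
For a finite measurable partition $\cE$ of $\X$ with cells of positive measure, the subscript $\cE$ denotes averaging over the cells in each argument. An integrable function on $\X$ or $\X^2$, real or Hilbert-valued, is an $L^1$ limit of such averages. Total variation distance and Kullback-Leibler divergence are $\TV$ and $\KL$.

\paragraph{Norms of kernels and feature maps:} For $A\in L^1(\P_0\otimes\P_0)$ let $A[\varphi,\psi]=\iint A(x,y)\varphi(x)\psi(y)$, and $\ip{A,S}=\iint AS$. For $B\in L^2(\P_0\otimes\P_0)$ we use the same notation. The cut norm and a mixed norm are
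\[
\|A\|_\square=\sup_{\varphi,\psi\in\B}A[\varphi,\psi],\qquad
\|B\|_{\infty,2}=\sup_{\varphi\in\B,\ \|\psi\|_2\le1}B[\varphi,\psi].
\]
Let $\cH$ be a separable Hilbert space, $\Phi\in L^1(\P_0;\cH)$ and $\Psi\in L^2(\P_0;\cH)$. We put
\[
T_\Phi\psi=\int\psi\,\Phi,\qquad \|\Phi\|_w=\sup_{\psi\in\B}\|T_\Phi\psi\|\le\int\|\Phi\|,\qquad V_\Psi=\int\Psi\otimes\Psi=T_\Psi T_\Psi^*.
\]
Here $\|\cdot\|_w$ is the Pettis norm, and the adjoint is taken on $L^2(\P_0)$. One has $\|V_\Psi\|_{S_1}=\int\|\Psi\|^2$ and $\|V_\Psi\|_{S_2}^2=\iint\ip{\Psi(x),\Psi(y)}^2$.

\paragraph{Kernel discrepancies:} Let $K$ be a positive definite kernel with RKHS $\cH_K$. The mean embedding is $\mu_K(\P)=\int K(\cdot,x)\,\dd\P(x)$, and $\MMD(\P,\Q)=\|\mu_K(\P)-\mu_K(\Q)\|$. If $\X=\times_{i=1}^d\X_i$ with $d\ge2$, $K=\otimes_{i=1}^dK_i$, and $\P$ has marginals $\P|_i$, then the centered cross-covariance operator is $C_K(\P)=\mu_K(\P)-\mu_K(\otimes_i\P|_i)$, and $\HSIC(\P)=\|C_K(\P)\|$. If $K$ is a Stein kernel for the target $\P_0$, so that $\mu_K(\P_0)=0$, then $\KSD(\P_0,\P)=\|\mu_K(\P)\|$.

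\section{Results}\label{sec:results}

The minimax risk of a real or Hilbert-valued functional $F$ is
\[
\cR_n(F)=\inf_{\hat F_n}\ \sup_{\P\in\cP(\P_0)}\big(\E_{\P^n}\|\hat F_n-F(\P)\|^2\big)^{1/2}.
\]
Estimators may be randomized and may depend on $\P_0$. For MMD the supremum is over pairs $\P,\Q\in\cP(\P_0)$, and $n$ is the smaller of the two sample sizes. We say that a lower bound $\cR_n(F)\gtrsim a_n$ \emph{holds in probability} if also
\[
\inf_{\hat F_n}\ \sup_{\P\in\cP(\P_0)}\P^n\big(|\hat F_n-F(\P)|\ge c\,a_n\big)\ge1/4
\]
for a constant $c>0$ of the same kind.

Each upper bound below is a bias-variance trade-off, and the work lies in showing that no estimator does better. Convex duality turns the trade-off into a kernel $S(x,y)=\ip{u(x),v(y)}$. We round the Gaussian fields with feature maps $u$ and $v$ to bounded perturbations, using the techniques of \citet{krivine79}, \citet{nesterov98} and \citet{alon06}. This gives two fuzzy hypotheses in the sense of \citet[Section~2.7.4]{tsybakov09}. The rounded perturbations have no independent coordinates, so the usual product computation of the divergence \citep{ingster03} does not apply. Instead we generate the sample exactly from noisy evaluations of the fields before rounding, which reduces the comparison to that of two Gaussian vectors (Lemma~\ref{lem:gauss}).

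\subsection{Quadratic Functionals}

For symmetric $A\in L^1(\P_0\otimes\P_0)$ let $F_A(\P)=\iint A\,\dd\P\,\dd\P$ and
\begin{equation}\label{eq:q}
q_n(A)=\inf_{B}\Big\{\|A-B\|_\square+\frac{\|B\|_{\infty,2}}{\sqrt n}+\frac{\|B\|_2}{n}\Big\},
\end{equation}
where $B$ ranges over the symmetric elements of $L^2(\P_0\otimes\P_0)$. Subtracting a constant from $A$ does not change the risk, so we normalize $\iint A=0$.

\begin{theorem}[Minimax rate of every quadratic functional]\label{th:quad}
Let $A\in L^1(\P_0\otimes\P_0)$ be symmetric with $\iint A=0$. Then for all $n\ge2$,
\[
\cR_n(F_A)\asymp q_n(A).
\]
The lower bound holds in probability. The upper bound is attained by $\frac1{n(n-1)}\sum_{i\ne j}B(X_i,X_j)$, where $B$ achieves the infimum in \eqref{eq:q} within a factor of two.
\end{theorem}

\begin{remark}We compare with earlier work on functional estimation.
\begin{itemize}
\item \textbf{Linear functionals.} Affine estimators are nearly minimax for linear functionals on convex models \citep{donoho91}. Theorem~\ref{th:quad} is a second-order counterpart on the model \eqref{eq:model}.
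\item \textbf{Known quadratic rates.} The sharp results we know of concern specific integral functionals \citep{bickel88}, or functionals that are diagonal in a basis adapted to the model \citep{donoho90,fan91,singh18}. Here $A$ is arbitrary. Some restriction on the model is to be expected, since quadratic estimators can be suboptimal on sparse classes \citep{cai05}.
\end{itemize}
\end{remark}

\subsection{MMD, HSIC and KSD}

We impose only what is needed to define the discrepancies on $\cP(\P_0)$, and center the model at a point where they vanish.

\begin{assumption}\label{as}
The kernel $K$ is measurable, $\cH_K$ is separable, and $\int\sqrt{K(x,x)}\,\dd\P_0(x)<\infty$. For KSD, $\P_0$ is the target. For HSIC, $\P_0$ is a product measure.
\end{assumption}

Let $E_i$ be the conditional expectation under $\P_0$ given the $i$-th coordinate. Define the orthogonal projection
\begin{equation}\label{eq:Pi}
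\Pi\psi=\begin{cases}\psi-\int\psi&\text{for MMD, KSD and }\mu_K,\\[2pt]
\psi-\sum_{i=1}^dE_i\psi+(d-1)\int\psi&\text{for HSIC and }C_K.\end{cases}
\end{equation}
Applying $\Pi$ to $x\mapsto K(\cdot,x)$ gives the centered feature map $\Phi$. The centered kernel is $\bar K(x,y)=\ip{\Phi(x),\Phi(y)}$. For KSD one has $\bar K=K$. For HSIC with $d=2$, $\bar K$ is the product of the two centered kernels. For $p\in\{1,2,\infty\}$ let
\begin{equation}\label{eq:r}
r_{n,p}(\Phi)=\inf_{\Psi\in L^2(\P_0;\cH_K)}\Big\{\|\Phi-\Psi\|_w+\sqrt{\|V_\Psi\|_{S_p}/n}\Big\}.
\end{equation}
In this subsection $n\ge2$ and the constants are absolute. The exceptions are HSIC and $C_K$, where $n\ge2d+2$ and the constants depend on $d$ only.

\begin{theorem}[Minimax rates of MMD, HSIC and KSD]\label{th:disc}
Let Assumption~\ref{as} hold and let $D\in\{\MMD,\HSIC,\KSD\}$. Then
\[
\cR_n(D)\asymp r_{n,2}(\Phi)\qquad\text{and}\qquad\cR_n(D^2)\asymp q_n(\bar K).
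\]
Both lower bounds hold in probability.
\end{theorem}

For the underlying RKHS elements, the trace norm replaces the Hilbert-Schmidt norm.

\begin{theorem}[Minimax rates of $\mu_K$ and $C_K$]\label{th:emb}
Let Assumption~\ref{as} hold and let $G\in\{\mu_K,C_K\}$. Then $\cR_n(G)\asymp r_{n,1}(\Phi)$.
\end{theorem}

We record two consequences and then discuss the results.

\begin{corollary}[When the rate is parametric]\label{cor:param}
Let Assumption~\ref{as} hold.
\begin{enumerate}[label=(\roman*)]
\item The lower and upper limits of $\sqrt n\,\cR_n(D)$ are both $\asymp\|\bar K\|_2^{1/2}\in[0,\infty]$. In particular, $\cR_n(D)=O(n^{-1/2})$ if and only if $\iint\bar K^2<\infty$.
\item $\cR_n(G)=O(n^{-1/2})$ if and only if $\int\bar K(x,x)\,\dd\P_0(x)<\infty$.
\item If $\bar K(x,x)\le n\|\bar K\|_2<\infty$ for all $x$, then $\cR_n(D)\asymp(\|\bar K\|_2/n)^{1/2}$.
\end{enumerate}
\end{corollary}

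\begin{corollary}[Separation rate]\label{cor:test}
Let Assumption~\ref{as} hold. Let $t_n$ be the infimum of the $t>0$ for which, within the model, some test of $D=0$ against $D\ge t$ has worst-case error probabilities summing to at most $1/2$. Then $t_n\asymp r_{n,2}(\Phi)$.
\end{corollary}

\begin{remark}\label{rem:disc}~
\begin{itemize}
\item \textbf{Relation to the $n^{-1/2}$ lower bounds.} Since $\|\Psi\|_w^2\le\|V_\Psi\|_{S_\infty}$, we have $r_{n,p}(\Phi)\ge\|\Phi\|_w/\sqrt n$. This gives the rate of \citet{cribeiro26b} whenever $\Phi\ne0$. Next, apply Corollary~\ref{cor:param}(iii) to the uniform measure on two points $x,y$. It gives $\cR_n(\MMD)\asymp\|K(\cdot,x)-K(\cdot,y)\|/\sqrt n$. Hence the risk over all distributions with a mean embedding is infinite for unbounded $K$.
\item \textbf{Two points do not suffice.} Suppose $\P,\P'\in\cP(\P_0)$ satisfy $\KL(\P\|\P')\lesssim1/n$. The Hellinger bound shows that their densities are $O(n^{-1/2})$ apart in $L^2$. Thus $\|\mu_K(\P)-\mu_K(\P')\|\lesssim r_{n,\infty}(\Phi)$, and the two-point method gives no more than this for MMD or KSD. Proposition~\ref{prop:ex}(iii) shows that the loss can be polynomial.
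\item \textbf{The Hilbert-Schmidt scale.} \citet{gogolashvili26} identified this scale for KSD on $\R^k$ under square-integrability, and contrasted it with the trace scale of the V-statistic. Corollary~\ref{cor:param} shows that square-integrability is necessary, and gives the scale at every reference measure for all three discrepancies. Theorem~\ref{th:disc} gives the rate when the condition fails.
\item \textbf{Knowledge of $\P_0$.} The optimal $\Psi$ and $B$ depend on $\P_0$ in general. For KSD this is the known target. For MMD and HSIC the results are local minimax benchmarks, and we do not claim that one estimator attains them at every $\P_0$. Under the condition of Corollary~\ref{cor:param}(iii), however, $\Psi=\Phi$ is optimal. For MMD the estimator is then the root of the positive part of the usual unbiased statistic, which does not use $\P_0$.
\end{itemize}
\end{remark}

\subsection{Examples}

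In the next statement $n\to\infty$, and the constants may depend on the example.

\begin{proposition}[Explicit rates]\label{prop:ex}~
\begin{enumerate}[label=(\roman*)]
\item \emph{Energy distance and distance covariance.} Let $K(x,y)=(|x|+|y|-|x-y|)/2$ on $\R$ and let $\P_0$ be the Cauchy law. Then $\cR_n(\MMD)\asymp(\log n)^{1/4}/\sqrt n$ and $\cR_n(\mu_K)\asymp(\log n)^{1/2}/\sqrt n$. For the $d$-fold products of $K$ and $\P_0$, $\cR_n(\HSIC)\asymp(\log n)^{d/4}/\sqrt n$ and $\cR_n(C_K)\asymp(\log n)^{d/2}/\sqrt n$.
\item \emph{Exponential kernel.} Let $K(x,y)=e^{xy}$ and $\P_0=N(0,\sigma^2)$ with $1/2<\sigma^2<1$. Then $\cR_n(\MMD)\asymp n^{-(1-\sigma^2)}(\log n)^{-\sigma^2/2}$.
\item \emph{Three different exponents.} On the positive integers let $K(x,y)=x^6\one\{x=y\}$ and $\P_0(\{x\})\propto x^{-5}$. Then $r_{n,\infty}(\Phi)\asymp n^{-3/8}$, $\cR_n(\MMD)\asymp n^{-1/3}$ and $\cR_n(\mu_K)\asymp n^{-3/10}$.
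\item \emph{Riesz energy.} Let $\P_0$ be uniform on $[0,1]^k$ and $k/2<s<k$. The minimax risk of $\iint|x-y|^{-s}\,\dd\P(x)\,\dd\P(y)$ is $\asymp n^{-1/2}+n^{-2(1-s/k)}$.
\end{enumerate}
\end{proposition}

\appendix

\section{Proofs}\label{sec:proofs}

All lower bounds use one family of distributions. Let $\Pi$ be either projection in \eqref{eq:Pi}, and put $\kappa=2$ for the first and $\kappa=2d$ for the second. Then $\|\Pi\psi\|_\infty\le\kappa\|\psi\|_\infty$ and $\int\Pi\psi=0$. Hence
\begin{equation}\label{eq:Ppsi}
\P_\psi=\Big(1+\frac{\Pi\psi}{2\kappa}\Big)\P_0,\qquad\psi\in\B,
\end{equation}
belongs to $\cP(\P_0)$ and has density in $[1/2,3/2]$.

For $f:\B\to\R$, let $M(f)$ be the infimum of the $s>0$ for which some estimator satisfies $\P_\psi^n(|\hat f-f(\psi)|>s)\le1/4$ for all $\psi\in\B$. If $f(\psi)=F(\P_\psi)$, then $M(f)\le2\cR_n(F)$ by Chebyshev's inequality. A lower bound on $M(f)$ is therefore a lower bound on $\cR_n(F)$ that holds in probability.

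\subsection{Proof of Theorem~\ref{th:quad}}

\textbf{Upper bound.} Let $\P$ have density $\varrho\le2$. The U-statistic with kernel $B$ has bias $|(A-B)[\varrho,\varrho]|\le4\|A-B\|_\square$. The function $x\mapsto\int B(x,y)\,\dd\P(y)$ has $L^2(\P_0)$ norm at most $2\|B\|_{\infty,2}$. By Theorem~\ref{ext:hoeffding}, the variance is at most $32\|B\|_{\infty,2}^2/n+16\|B\|_2^2/n^2$. Thus $\cR_n(F_A)\lesssim q_n(A)$.

\medskip\noindent\textbf{Lower bound.} Let $a(x)=\int A(x,y)\,\dd\P_0(y)$, so that $\int a=0$. Write $A=A_0+A_1$ with $A_1(x,y)=a(x)+a(y)$. Then $A_0$ integrates to zero in each argument. With the first projection in \eqref{eq:Pi},
\[
f(\psi):=F_A(\P_\psi)=\tfrac12\textstyle\int a\psi+\tfrac1{16}A_0[\psi,\psi].
\]
Lemma~\ref{lem:quadlb} gives $q_n(A_0)\lesssim M(f)$ and $\sup_{\eta\in\B_n}\int a\eta\lesssim M(f)$. Moreover,
\[
q_n(A_1)\overset{(a)}{\le}4\inf_{b\in L^2}\big\{\|a-b\|_1+\|b\|_2/\sqrt n\big\}\overset{(b)}{=}4\sup_{\eta\in\B_n}\int a\eta .
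\]
In (a) we take $B(x,y)=b(x)+b(y)$, and (b) is the duality between $L^1+L^2$ and $L^\infty\cap L^2$. Since $q_n$ is subadditive, $q_n(A)\lesssim M(f)$.\qed

\subsection{Proof of Theorem~\ref{th:disc}}\label{sec:proofdisc}

\textbf{Reduction to paired samples.} In each problem we form $N\ge2$ independent pairs $(X_i,Y_i)\sim\P\otimes\Q$, where $\P,\Q\le b\P_0$ and $D=\|\mu_K(\P)-\mu_K(\Q)\|$.
\begin{itemize}
\item For MMD take $N=n$ and $b=2$.
\item For KSD do the same, drawing the $Y_i$ from $\Q=\P_0$.
\item For HSIC take $\Q=\otimes_i\P|_i$, $b=2^d$ and $N=\lfloor n/(d+1)\rfloor$. One observation serves as $X_i$, and $d$ further observations each supply one coordinate of $Y_i$.
\end{itemize}
Let $\varphi=\dd(\P-\Q)/\dd\P_0$. Then $|\varphi|\le b$ and $\Pi\varphi=\varphi$; for HSIC the latter holds because $\P$ and $\Q$ have the same marginals. As $\Pi$ is self-adjoint,
\begin{equation}\label{eq:DT}
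\mu_K(\P)-\mu_K(\Q)=T_\Phi\varphi,\qquad D^2=\bar K[\varphi,\varphi].
\end{equation}

\noindent\textbf{Upper bound for $D$.} Fix $\Psi$ and let $W_i=\Psi(X_i)-\Psi(Y_i)$. These vectors have mean $\theta=T_\Psi\varphi$ and covariance operator $V\preceq2bV_\Psi$. By \eqref{eq:DT}, $|\|\theta\|-D|\le b\|\Phi-\Psi\|_w$. We estimate $D$ by $\sqrt{U_+}$, where
\[
U=\frac1{N(N-1)}\sum_{i\ne j}\ip{W_i,W_j}=\|\theta\|^2+U_1+U_2 .
\]
Here $U_1=\frac2N\sum_i\ip{\theta,W_i-\theta}$, and $U_2$ is the same U-statistic formed from the $W_i-\theta$. Direct computation gives $\E U_1^2=4\ip{\theta,V\theta}/N$ and $\E U_2^2=2\|V\|_{S_2}^2/(N(N-1))$. Also
\[
\big|\sqrt{U_+}-\|\theta\|\big|\le|U_1|/\|\theta\|+|U_2|^{1/2},
\]
where the first term is absent if $\theta=0$. The right-hand side has second moment $\lesssim b\|V_\Psi\|_{S_2}/N$. Taking the infimum over $\Psi$ gives $\cR_n(D)\lesssim r_{n,2}(\Phi)$.

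\medskip\noindent\textbf{Upper bound for $D^2$.} Fix $B$ and apply to the pairs the U-statistic with kernel
\[
B(x,x')-B(x,y')-B(y,x')+B(y,y').
\]
Its mean $B[\varphi,\varphi]$ is within $b^2\|\bar K-B\|_\square$ of $D^2$. The conditional mean of the kernel given $(x,y)$ is $\beta(x)-\beta(y)$, where $\beta=\int B(\cdot,z)\varphi(z)\,\dd\P_0(z)$ has $\|\beta\|_2\le b\|B\|_{\infty,2}$. By Theorem~\ref{ext:hoeffding}, the variance is $\lesssim b^3\|B\|_{\infty,2}^2/N+b^2\|B\|_2^2/N^2$. Hence $\cR_n(D^2)\lesssim q_n(\bar K)$.

\medskip\noindent\textbf{Lower bound for $D^2$.} Take $\P=\P_\psi$. For MMD, let this be the law of the smaller sample and let the other law be $\P_0$; the other sample is then only a source of randomization. For HSIC, $\P_\psi$ has the marginals of $\P_0$ because $E_i\Pi=0$. In all three cases the discrepancy equals
\[
f(\psi):=\|T_\Phi\psi\|/(2\kappa).
\]
Since $f(\psi)^2=\bar K[\psi,\psi]/(4\kappa^2)$, Lemma~\ref{lem:quadlb} gives $q_n(\bar K)\lesssim\kappa^2M(f^2)$.

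\medskip\noindent\textbf{Lower bound for $D$.} Let $\tau=\sup_{\eta\in\B_n}f(\eta)$. By Lemma~\ref{lem:fuzzy}(ii), $\tau\le2M(f)$. Let $u$ be $2$-admissible in the sense of Lemma~\ref{lem:dual}, and let $\psi=\psi_{u/\sqrt5}$ be the random perturbation defined in \eqref{eq:psiu}. It has three properties.

First, apply Lemma~\ref{lem:gauss}(iii) with both maps equal to $u/\sqrt5$. Then $\psi_+=\psi$ and $\psi_-=0$, so
\begin{equation}\label{eq:tvnull}
\TV(\E\,\P_\psi^n,\P_0^n)\le n\|V_u\|_{S_2}/5\le1/5 .
\end{equation}
Second, $V_u\preceq I/n$. By Lemma~\ref{lem:gauss}(ii), the derivative of $\psi$ in any unit direction of the Gaussian vector $g$ lies in $\B_n$. Thus $g\mapsto f(\psi)$ is $\tau$-Lipschitz, and $\Var f(\psi)\le\tau^2$ by Theorem~\ref{ext:gauss}(ii).

Third, with $J_\Phi$ as in Lemma~\ref{lem:dual},
\begin{equation}\label{eq:nesterov}
4\kappa^2\,\E f(\psi)^2\overset{(a)}{=}\frac2\pi\iint\bar K(x,y)\arcsin\frac{\ip{u(x),u(y)}}5\overset{(b)}{\ge}\frac2{5\pi}J_\Phi(u).
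\end{equation}
Here (a) is Lemma~\ref{lem:gauss}(i). For (b), the Taylor coefficients of $\arcsin$ are nonnegative, and $\iint\bar K(x,y)\ip{u(x),u(y)}^m=\|\int\Phi\otimes u^{\otimes m}\|^2\ge0$.

Lemma~\ref{lem:fuzzy}(i) now gives $\E f(\psi)\le2M(f)+8\tau$. Hence $(\E f(\psi)^2)^{1/2}\le2M(f)+9\tau\le20M(f)$. Take the supremum over $u$ in \eqref{eq:nesterov}. By Lemma~\ref{lem:dual}, $r_{n,2}(\Phi)\lesssim\kappa M(f)$.\qed

\subsection{Proof of Theorem~\ref{th:emb}}

\textbf{Upper bound.} Use the pairs of Section~\ref{sec:proofdisc}, with $\Q=\P_0$ in the case of $\mu_K$. By \eqref{eq:DT}, the average of the $W_i$ estimates $\mu_K(\P)-\mu_K(\Q)$ with root mean squared error at most $b\|\Phi-\Psi\|_w+(2b\|V_\Psi\|_{S_1}/N)^{1/2}$. For $\mu_K$, add the known vector $\mu_K(\P_0)$.

\medskip\noindent\textbf{Lower bound.} We use the integration by parts behind the van Trees inequality \citep{gill95}. Let $u$ be $1$-admissible, let $\psi=\psi_{u/2}$, and let $\varrho_g$ be the density of $\P_\psi$ at a given value of $g$. The quantity to be estimated is
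\[
G_g=G(\P_0)+T_\Phi\psi/(2\kappa).
\]
Both $\varrho_g$ and $G_g$ are smooth in $g$ and bounded, with bounded first derivatives. The score of the joint law of $g$ and the sample is $\xi=-g+\sum_i\nabla_g\log\varrho_g(X_i)$. For a unit vector $e$,
\[
\E\ip{\xi,e}^2\overset{(a)}{=}1+n\,\E\int\frac{(\partial_e\varrho_g)^2}{\varrho_g}\overset{(b)}{\le}1+\frac n{2\kappa^2}\E\|\partial_e\psi\|_2^2\overset{(c)}{\le}2 .
\]
In (a) the cross terms vanish because $\int\partial_e\varrho_g=0$. Step (b) uses $\varrho_g\ge1/2$, and (c) uses Lemma~\ref{lem:gauss}(ii) with $V_u\preceq I/n$.

Let $\hat G$ have finite risk and let $h\in\cH_K$. Integrating by parts in $g$ and using Lemma~\ref{lem:gauss}(ii),
\[
\E\big[\ip{\hat G-G_g,h}\,\xi\big]=\E\nabla_g\ip{G_g,h}=\frac1{\sqrt{8\pi}\,\kappa}\int\ip{\Phi,h}\,u .
\]
By Cauchy-Schwarz, the left-hand side has squared norm at most $2\E\ip{\hat G-G_g,h}^2$. Summing over an orthonormal basis of $\cH_K$ gives $\E\|\hat G-G_g\|^2\ge J_\Phi(u)/(16\pi\kappa^2)$. Lemma~\ref{lem:dual} completes the proof.\qed

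\subsection{Proof of Corollary~\ref{cor:param}}

By Lemma~\ref{lem:dual}, we may replace $r_{n,p}$ by the quantity $s_{n,p}$ defined there.

(i) Cauchy-Schwarz gives $s_{n,2}^2\le\|\bar K\|_2/n$. Conversely, fix $\cE$ with $\bar K_\cE\ne0$. The map $u=\Phi_\cE/(n\|\bar K_\cE\|_2)^{1/2}$ has finite-dimensional range and is $2$-admissible for large $n$. It has $J_\Phi(u)=\|\bar K_\cE\|_2/n$. By Jensen's inequality and Fatou's lemma, $\sup_\cE\|\bar K_\cE\|_2=\|\bar K\|_2$. Hence $ns_{n,2}^2\to\|\bar K\|_2$.

(ii) If $\Phi\in L^2(\P_0;\cH_K)$, take $\Psi=\Phi$ in \eqref{eq:r}. Conversely, let $\cE$ have cells $\mathsf E_j$ and let $u=\big(\one_{\mathsf E_j}/\sqrt{n\P_0(\mathsf E_j)}\big)_j$. This map is $1$-admissible for large $n$, and $nJ_\Phi(u)=\int\|\Phi_\cE\|^2$. The supremum over $\cE$ is $\int\|\Phi\|^2$.

(iii) If $\bar K\ne0$, the map $u=\Phi_\cE/(n\|\bar K\|_2)^{1/2}$ is $2$-admissible for every $\cE$. It has $J_\Phi(u)=\|\bar K_\cE\|_2^2/(n\|\bar K\|_2)$. Hence $s_{n,2}^2=\|\bar K\|_2/n$.\qed

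\subsection{Proof of Corollary~\ref{cor:test}}

Thresholding the estimator of Theorem~\ref{th:disc} at $t/2$ gives $t_n\lesssim r_{n,2}(\Phi)$, by Chebyshev's inequality.

Conversely, suppose a test succeeds at separation $t$. Take $f$, $\tau$ and $\psi$ from the last part of Section~\ref{sec:proofdisc}. For $\eta\in\B_n$ we have $\TV(\P_\eta^n,\P_0^n)\le1/4$, which forces $f(\eta)<t$. So $\tau\le t$. If $\E f(\psi)>5t$, then $f(\psi)\ge t$ with probability at least $15/16$. By \eqref{eq:tvnull}, the errors would then sum to at least $1-1/5-1/16>1/2$. Therefore $(\E f(\psi)^2)^{1/2}\le6t$, and \eqref{eq:nesterov} with Lemma~\ref{lem:dual} gives $r_{n,2}(\Phi)\lesssim\kappa t$.\qed

\subsection{Proof of Proposition~\ref{prop:ex}}

The functional $r_{n,p}$ is a seminorm, because $\|V_\Psi\|_{S_p}^{1/2}$ is the Schatten $2p$-norm of $T_\Psi$. It is $O(n^{-1/2})$ on constant maps. So for MMD and $\mu_K$ in (i)--(iii), it suffices to evaluate it at the uncentered map $\Phi_0(x)=K(\cdot,x)$. We bound it above by choosing $\Psi$, and below by choosing $u$ in Lemma~\ref{lem:dual}.

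(i) We treat the $d$-fold product for $d\ge1$ and $p\in\{1,2\}$. In one dimension, $K(x,y)=\min(|x|,|y|)\one\{xy>0\}$. Let $\Psi=\Phi_0\one\{\max_i|x_i|\le n\}$, and let $X,Y$ be independent Cauchy variables. Then $\int\|\Phi_0-\Psi\|\lesssim n^{-1/2}$, and
\[
\|V_\Psi\|_{S_1}\le\big(\E\min(|X|,n)\big)^d\lesssim\log^dn,\qquad
\|V_\Psi\|_{S_2}^2\le\big(\E\min(|X|,|Y|,n)^2\big)^d\lesssim\log^dn .
\]
For the lower bound let $L=\lfloor\log_2n/(2d)\rfloor$, and let $m_j\asymp2^{-j}$ be the Cauchy mass of $I_j=[2^j,2^{j+1})$. Put $v=(\one_{I_j}/\sqrt{m_j})_{j=1}^L$ and $u(x)=t\,v(x_1)\otimes\dots\otimes v(x_d)$, with $t^2=1/(nL^{d/p'})$. Then $V_u=t^2I$ and $|u|^2\lesssim n^{-1/2}$, so $u$ is $p$-admissible for large $n$. Further, $J_{\Phi_0}(u)\ge t^2(\sum_j2^jm_j)^d\gtrsim L^{d/p}/n$. Hence $r_{n,p}(\Phi_0)\asymp(\log n)^{d/(2p)}/\sqrt n$.

For HSIC and $C_K$, $\Phi$ differs from $\Phi_0$ by a constant and the maps $E_i\Phi_0$. Each of these maps is the one-dimensional feature map tensored with a fixed vector, so it is of lower order.

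(ii) Choose $R$ with $\P_0([R,\infty))=1/n$. Gaussian tail estimates give $e^{R^2/2}\asymp(n/\sqrt{\log n})^{\sigma^2}$. Since $\|\Phi_0(x)\|=e^{x^2/2}$, the map $\Psi=\Phi_0\one\{|x|\le R\}$ satisfies $\int\|\Phi_0-\Psi\|\lesssim e^{R^2/2}/n$ and $\|V_\Psi\|_{S_2}\le\|V_\Psi\|_{S_1}\lesssim e^{R^2}/n$. The map $u=\one_{[R,\infty)}$ is $2$-admissible, with $J_{\Phi_0}(u)\ge e^{R^2}/n^2$. So $r_{n,2}(\Phi_0)\asymp e^{R^2/2}/n$.

(iii) Let $R=n^{1/(4+1/p)}$ and $\Psi=\Phi_0\one\{x\le R\}$. Then $\|\Phi_0-\Psi\|_w^2\asymp\sum_{x>R}x^{-4}\asymp R^{-3}$. The nonzero eigenvalues of $V_\Psi$ are proportional to the integers $x\le R$, so $\|V_\Psi\|_{S_p}/n\asymp R^{1+1/p}/n=R^{-3}$. Conversely, let $u(x)=c\,e_x\one\{R<x\le2R\}$ with orthonormal $e_x$. Then $\|V_u\|_{S_{p'}}\asymp c^2R^{-5+1/p'}=c^2/n$ and $J_{\Phi_0}(u)\asymp c^2R^{-3}$. With a small constant $c$ we get $r_{n,p}(\Phi_0)\asymp R^{-3/2}$.

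(iv) Let $A=|x-y|^{-s}-c_0$ have integral zero, and let $h=1/\lceil n^{2/k}\rceil$. Take $B=|x-y|^{-s}\one\{|x-y|>h\}-c_0$. The three norms in \eqref{eq:q} are $O(h^{k-s})$, $O(1)$ and $O(h^{k/2-s})$, which gives the upper bound.

Since $\|B\|_\square\le\|B\|_{\infty,2}$ for all $B$, we have $q_n(A)\ge\|A\|_\square/\sqrt n$. Finally, let $S(x,y)$ indicate that $x$ and $y$ share a cell of the grid of mesh $h$. Then $S=\E\,\varphi\otimes\varphi$, where $\varphi$ assigns independent signs to the cells, and $\|S\|_2\le1/n$. Therefore $q_n(A)\ge\ip{A,S}\gtrsim h^{k-s}$.\qed

\section{Auxiliary Results}\label{sec:aux}

Lemma~\ref{lem:fuzzy} is a standard reduction to two priors, and Lemma~\ref{lem:gauss} constructs the priors. Lemma~\ref{lem:cert} extracts a dual kernel from $q_n$, and Lemma~\ref{lem:quadlb} turns it into a lower bound. Lemma~\ref{lem:dual} gives the dual form of $r_{n,p}$. Throughout, $\P_\psi$ and $M(f)$ are as defined at the start of Appendix~\ref{sec:proofs}.

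\begin{lemmaA}[Two priors]\label{lem:fuzzy}
Let $f:\B\to\R$.
\begin{enumerate}[label=(\roman*)]
\item Let $\psi_+,\psi_-$ be random elements of $\B$ with $\TV(\E\,\P_{\psi_+}^n,\E\,\P_{\psi_-}^n)\le1/4$ and $\Var f(\psi_\pm)\le\tau^2$. Then $|\E f(\psi_+)-\E f(\psi_-)|\le2M(f)+8\tau$.
\item If $\psi,\psi'\in\B$ and $\|\psi-\psi'\|_2^2\le1/n$, then $\TV(\P_\psi^n,\P_{\psi'}^n)\le1/4$ and $|f(\psi)-f(\psi')|\le2M(f)$.
\end{enumerate}
\end{lemmaA}
\begin{proof}
(i) Take $s>M(f)$ and a corresponding estimator $\hat f$. Under $\E\,\P_{\psi_\pm}^n$, the event $|\hat f-\E f(\psi_\pm)|\le s+4\tau$ has probability at least $1-1/4-1/16=11/16$. If the two events were disjoint, the total variation distance would be at least $3/8$. So they intersect, and the claim follows as $s\downarrow M(f)$.

(ii) The densities are at least $1/2$ and $\kappa\ge2$. Bounding $\KL$ by the $\chi^2$-divergence gives $\KL(\P_\psi^n\|\P_{\psi'}^n)\le2n\|\psi-\psi'\|_2^2/(4\kappa^2)\le1/8$. Apply Pinsker's inequality, and then (i) with $\tau=0$.
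\end{proof}

Let $g\sim N(0,I_k)$ and $Z\sim N(0,1)$ be independent. For a simple map $u:\X\to\R^k$ with $|u|\le1/2$, define the random function $\psi_u\in\B$ by
\begin{equation}\label{eq:psiu}
\psi_u(x)=\E\Big[\sign\Big(\ip{u(x),g}+\sqrt{1-|u(x)|^2}\,Z\Big)\,\Big|\,g\Big].
\end{equation}

\begin{lemmaA}[Rounded Gaussian perturbations]\label{lem:gauss}
Let $u,v:\X\to\R^k$ be simple with $|u|,|v|\le1/2$. Put $S(x,y)=\ip{u(x),v(y)}$ and $\psi_\pm=(\psi_u\pm\psi_v)/2$, with the same $g$ in both terms.
\begin{enumerate}[label=(\roman*)]
\item $\E\psi_u(x)=0$ and $\E[\psi_u(x)\psi_v(y)]=\frac2\pi\arcsin S(x,y)$.
\item $\psi_u(x)$ is smooth in $g$, $|\partial_e\psi_u(x)|\le|\ip{u(x),e}|$ for all $e\in\R^k$, and $\E\nabla_g\psi_u(x)=\sqrt{2/\pi}\,u(x)$.
\item $\TV(\E\,\P_{\psi_+}^n,\E\,\P_{\psi_-}^n)\le n\|S\|_2$.
\end{enumerate}
\end{lemmaA}
\begin{proof}
(i) The mean vanishes by symmetry. For the second claim, use independent copies of $Z$ in the two factors and apply Theorem~\ref{ext:gauss}(i).

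(ii) We have $\psi_u(x)=\rho\big(\ip{u(x),g}/\sqrt{1-|u(x)|^2}\big)$, where $\rho(t)=\E\sign(t+Z)$. The derivative bound follows from $0\le\rho'\le\sqrt{2/\pi}\le\sqrt{3/4}$. Let $Y$ be the standard normal variable inside the sign in \eqref{eq:psiu}. Gaussian integration by parts gives $\E\nabla_g\psi_u(x)=\E[g\sign Y]=u(x)\,\E|Y|$.

(iii) \textbf{A random form of $\Pi$.} There is a random triple $(X,X',\zeta)$ with $X\sim\P_0$, $X'\sim\P_0$ and $\zeta\in\{-1,1\}$, such that
\begin{equation}\label{eq:randomPi}
\Pi\psi(X)=\kappa\,\E[\zeta\psi(X')\mid X]\qquad\text{for all }\psi\in\B .
\end{equation}
Indeed, \eqref{eq:Pi} writes $\Pi\psi$ as a signed sum of $\kappa$ terms, each equal to $\psi$, $E_i\psi$ or $\int\psi$. Pick one term uniformly and let $\zeta$ be its sign. In the three respective cases, obtain $X'$ from $X$ by resampling nothing, every coordinate except the $i$-th, or everything.

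\textbf{Simulation of the sample.} Take $n$ independent copies $(X_i,X_i',\zeta_i)$, fair coins $c_i\in\{1,2\}$ and standard normal $Z_i$, all independent of each other and of $g$. Let $w_i^\pm=u(X_i')$ if $c_i=1$, and $w_i^\pm=\pm v(X_i')$ if $c_i=2$. Put
\[
Y_i^\pm=\ip{w_i^\pm,g}+\sqrt{1-|w_i^\pm|^2}\,Z_i .
\]
Output $X_i$ if $\zeta_i\sign Y_i^\pm=1$, and otherwise output a fresh draw from $\P_0$. Since $\psi_{-v}=-\psi_v$, \eqref{eq:randomPi} shows that, given $g$ and $X_i$, the point is kept with probability $\frac12+\Pi\psi_\pm(X_i)/(2\kappa)$. This probability integrates to $\frac12$. Given $g$, the outputs are therefore independent with law exactly $\P_{\psi_\pm}$.

The output rule is the same for both signs. So it suffices to compare the laws of $(\mathcal D,Y^+)$ and $(\mathcal D,Y^-)$, where $\mathcal D=(X_i,X_i',\zeta_i,c_i)_{i\le n}$.

\textbf{Comparison of the Gaussian vectors.} Given $\mathcal D$, the vector $Y^\pm$ is centered Gaussian with covariance $\Gamma_\pm\succeq\frac34I$. The difference $\Delta=\Gamma_+-\Gamma_-$ has entries $\Delta_{ij}=\Delta_{ji}=2S(X_i',X_j')$ when $(c_i,c_j)=(1,2)$, and zero entries when $c_i=c_j$. Thus $\E\|\Delta\|_{S_2}^2\le2n^2\|S\|_2^2$. The sum of the two $\KL$ divergences between $N(0,\Gamma_+)$ and $N(0,\Gamma_-)$ is
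\[
\tfrac12\tr\big(\Gamma_-^{-1}\Delta\Gamma_+^{-1}\Delta\big)\le\tfrac89\|\Delta\|_{S_2}^2 .
\]
Averaging over $\mathcal D$ bounds the divergence of the joint laws by $2n^2\|S\|_2^2$. Pinsker's inequality gives the claim.
\end{proof}

For symmetric integrable $A$, let
\[
\omega_n(A)=\sup\{A[\varphi,\eta]:\ \varphi\in\B,\ \eta\in\B_n\}.
\]
This is the part of the difficulty that two hypotheses can detect. The next lemma shows that the rest of $q_n(A)$ is carried by a kernel with small $L^2$ norm, whose factors have small second moment in every direction. The first property makes the two priors indistinguishable. The second makes the functional concentrate under each of them.

\begin{lemmaA}[Dual kernel for $q_n$]\label{lem:cert}
Let $A\in L^1(\P_0\otimes\P_0)$ be symmetric and let $\varepsilon>0$. There are $k$ and simple maps $u,v:\X\to\R^k$ such that, with $S(x,y)=\ip{u(x),v(y)}$,
\[
|u|,|v|\le1,\qquad V_u,V_v\preceq I/n,\qquad\|S\|_2\le1/n,\qquad q_n(A)\le3\ip{A,S}+20\,\omega_n(A)+\varepsilon .
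\]
\end{lemmaA}
\begin{proof}
Choose $\cE$ with $\|A-A_\cE\|_1\le\varepsilon$, so that $q_n(A)\le q_n(A_\cE)+\varepsilon$. All kernels and maps introduced below are constant on the cells. In particular, $A$ and $A_\cE$ have the same pairings with them. Write $\omega=\omega_n(A)$.

\textbf{Thin kernels.} Call a kernel \emph{factorable} if it equals $\ip{u(x),v(y)}$ with $|u|,|v|\le1$. Call it \emph{thin} if the factors can be chosen so that, in addition, $\int|v|^2\le1/n$ or $\int|u|^2\le1/n$. Every thin kernel $S$ satisfies
\begin{equation}\label{eq:thin}
|\ip{A,S}|\le2\omega .
\end{equation}
To see this, suppose $\int|v|^2\le1/n$. Then $|v|\psi\in\B_n$ for all $\psi\in\B$, so the kernel $A(x,y)|v(y)|$ has cut norm at most $\omega$. Apply Theorem~\ref{ext:groth} to this kernel and the maps $u$ and $v/|v|$, with $0/0=0$. The other case follows from the symmetry of $A$.

\textbf{Duality.} Let $B^\top(x,y)=B(y,x)$. Symmetrizing $B$ shows that
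\[
q_n(A_\cE)\le\inf_B\Big\{\|A_\cE-B\|_\square+\Big(\frac{\|B\|_2}n+\frac{\|B\|_{\infty,2}}{\sqrt n}+\frac{\|B^\top\|_{\infty,2}}{\sqrt n}\Big)\Big\},
\]
where $B$ need no longer be symmetric. The right-hand side is an infimal convolution of two norms on a finite-dimensional space. Hence it equals $\ip{A,S^*}$ for some $S^*$ lying in both dual unit balls.

The dual ball of the cut norm is the convex hull of the products $\varphi\otimes\psi$ with $\varphi,\psi\in\B$. A convex combination $\sum_jt_j\varphi_j\otimes\psi_j$ has the factors $(\sqrt{t_j}\varphi_j)_j$ and $(\sqrt{t_j}\psi_j)_j$, so $S^*$ is factorable. The dual ball of a sum of norms is the Minkowski sum of their dual balls. The same factorization therefore gives $S^*=S_0+S_1+S_2$, where
\[
\|S_0\|_2\le1/n,\qquad S_1(x,y)=\ip{a(x),z(y)},\qquad S_2(x,y)=\ip{z'(x),a'(y)},
\]
with $|a|,|a'|\le1$ and $\int|z|^2,\int|z'|^2\le1/n$.

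\textbf{Removing two small sets.} Let $\chi(x,y)=\one\{|z'(x)|\le1\}\one\{|z(y)|\le1\}$. By Markov's inequality, the sets $\{|z|>1\}$ and $\{|z'|>1\}$ have measure at most $1/n$. Hence
\[
S^*(1-\chi)=S^*\one\{|z(y)|>1\}+S^*\one\{|z'(x)|>1\}\one\{|z(y)|\le1\}
\]
is a sum of two thin kernels. The kernels $S_1\chi$ and $S_2\chi$ are thin as well. The kernel $S'=S_0\chi/3=(S^*\chi-S_1\chi-S_2\chi)/3$ is an average of three factorable kernels, so it is factorable, and $\|S'\|_2\le1/n$. By \eqref{eq:thin},
\[
\ip{A,S^*}\le3\ip{A,S'}+8\omega .
\]

\textbf{Removing the large directions.} Write $S'(x,y)=\ip{u'(x),v'(y)}$ with $|u'|,|v'|\le1$. Then $\tr(V_{u'}V_{v'})=\|S'\|_2^2\le n^{-2}$. Let $R_1$ and $R_2$ be the spectral projections of $V_{u'}$ and $V_{v'}$ for the eigenvalues above $1/n$. Put $u=(I-R_1)u'$ and $v=(I-R_2)v'$. Then $V_u\preceq V_{u'}$, $V_v\preceq V_{v'}$ and $V_u,V_v\preceq I/n$. Also $\|S\|_2^2=\tr(V_uV_v)\le n^{-2}$. We have
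\[
S'(x,y)=S(x,y)+\ip{u'(x),R_1v'(y)}+\ip{R_2u(x),v'(y)} .
\]
Since $R_1\preceq nV_{u'}$, we get $\int|R_1v'|^2=\tr(R_1V_{v'})\le1/n$. Likewise $\int|R_2u|^2\le n\tr(V_{v'}V_u)\le1/n$. So the last two kernels are thin, and $\ip{A,S'}\le\ip{A,S}+4\omega$. Combining the estimates proves the lemma.
\end{proof}

\begin{lemmaA}[Lower bound for a quadratic polynomial]\label{lem:quadlb}
Let $f(\psi)=\int a\psi+A[\psi,\psi]$, with $a$ integrable and $A$ symmetric and integrable. Then $\sup_{\eta\in\B_n}\int a\eta\le2M(f)$ and $q_n(A)\lesssim M(f)$.
\end{lemmaA}
\begin{proof}
Write $M=M(f)$. For $\varphi\in\B$ and $\eta\in\B_n$, Lemma~\ref{lem:fuzzy}(ii) applied to $(\varphi\pm\eta)/2$ gives $|\int a\eta+A[\varphi,\eta]|\le2M$. Using this for both $\varphi$ and $-\varphi$, we obtain
\begin{equation}\label{eq:mod}
\sup_{\eta\in\B_n}\int a\eta\le2M,\qquad\omega_n(A)\le2M .
\end{equation}

\textbf{Definition of the priors.} Take $u,v,S$ from Lemma~\ref{lem:cert}, and let $\gamma=1/5$. Following \citet{krivine79}, set
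\[
\tilde u=\bigoplus_{m\text{ odd}}\sqrt{\gamma^m/m!}\;u^{\otimes m},\qquad
\tilde v=\bigoplus_{m\text{ odd}}(-1)^{(m-1)/2}\sqrt{\gamma^m/m!}\;v^{\otimes m}.
\]
These maps are simple, so their values span a finite-dimensional space. They satisfy
\[
\ip{\tilde u(x),\tilde v(y)}=\sin(\gamma S(x,y)),\qquad|\tilde u|^2,|\tilde v|^2\le\sinh\gamma\le1/4 .
\]
The bound $V_u\preceq I/n$ says that $|\int\varphi u|^2\le\|\varphi\|_2^2/n$ for all $\varphi\in L^2$. Apply it to $\varphi$ times each coordinate of $u^{\otimes(m-1)}$ and sum. This gives $|\int\varphi\,u^{\otimes m}|^2\le\|\varphi\|_2^2/n$. Hence $V_{\tilde u}\preceq I/n$, and likewise $V_{\tilde v}\preceq I/n$. Let $\psi_\pm=(\psi_{\tilde u}\pm\psi_{\tilde v})/2$.

\textbf{Distance of the mixtures.} By Lemma~\ref{lem:gauss}(iii), their total variation distance is at most $n\|\sin(\gamma S)\|_2\le1/5$.

\textbf{Distance of the means.} We have $f(\psi_+)-f(\psi_-)=\int a\psi_{\tilde v}+A[\psi_{\tilde u},\psi_{\tilde v}]$. By Lemma~\ref{lem:gauss}(i) and $|\gamma S|\le\pi/2$, its expectation is $(2\gamma/\pi)\ip{A,S}$.

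\textbf{Variances.} For a unit vector $e$, let $\eta=\partial_e\psi_\pm$. By Lemma~\ref{lem:gauss}(ii), $|\eta|\le(|\ip{\tilde u,e}|+|\ip{\tilde v,e}|)/2$, so $\eta\in\B_n$. By \eqref{eq:mod},
\[
|\partial_ef(\psi_\pm)|=\Big|\int a\eta+2A[\psi_\pm,\eta]\Big|\le6M .
\]
Theorem~\ref{ext:gauss}(ii) gives $\Var f(\psi_\pm)\le(6M)^2$.

Lemma~\ref{lem:fuzzy}(i) now yields $(2\gamma/\pi)\ip{A,S}\le50M$. Insert this and \eqref{eq:mod} into Lemma~\ref{lem:cert}, and let $\varepsilon\to0$.
\end{proof}

\begin{lemmaA}[Dual form of $r_{n,p}$]\label{lem:dual}
Let $\Phi\in L^1(\P_0;\cH_K)$ be arbitrary and $p\in\{1,2,\infty\}$. Call a simple map $u$ into a Euclidean space \emph{$p$-admissible} if $|u|\le1$ and $\|V_u\|_{S_{p'}}\le1/n$. Put
\[
J_\Phi(u)=\Big\|\int\Phi\otimes u\Big\|^2=\iint\ip{\Phi(x),\Phi(y)}\ip{u(x),u(y)},\qquad
s_{n,p}^2=\sup_{u\ p\text{-admissible}}J_\Phi(u).
\]
Then $s_{n,p}/\sqrt2\le r_{n,p}(\Phi)\le\sqrt2\,s_{n,p}$.
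\end{lemmaA}
\begin{proof}
Let $u$ be $p$-admissible. Theorem~\ref{ext:groth} gives $J_{\Phi-\Psi}(u)\le2\|\Phi-\Psi\|_w^2$. H\"older's inequality for Schatten norms gives $J_\Psi(u)=\tr(T_\Psi^*T_\Psi T_u^*T_u)\le\|V_\Psi\|_{S_p}/n$. Since $J_\Phi(u)^{1/2}$ is a seminorm in $\Phi$, the first inequality follows.

For the second, fix $\cE$ with cell masses $m_j$. Use the normalized indicators of the cells as an orthonormal basis of the step functions, and let $T$ be the restriction of $T_\Phi$ to this space. Consider a matrix $\Sigma\succeq0$ with $\Sigma_{jj}\le m_j$ and $\|\Sigma\|_{S_{p'}}\le1/n$. It equals $T_u^*T_u$ for a $p$-admissible step map $u$, and $\tr(T^*T\Sigma)=J_\Phi(u)$. The constraints $\Sigma_{jj}\le m_j$ hold strictly at $\Sigma=0$, so Lagrange duality gives
\[
s_{n,p}^2\ge\max_\Sigma\tr(T^*T\Sigma)=\inf_{w_j>0}\Big\{\sum_jm_jw_j+\frac{\|(T^*T-W)_+\|_{S_p}}n\Big\},\qquad W=\operatorname{diag}(w_j).
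\]
Fix $w$ and let $L=(T^*T-W)_+$, so that $T^*T\preceq W+L$. Split $T=T_1+T_2$, where
\[
T_1=T(W+L)^{-1}L,\qquad T_2=T(W+L)^{-1}W .
\]
Then $T_1^*T_1\preceq L(W+L)^{-1}L\preceq L$, and in the same way $T_2^*T_2\preceq W$. Let $\Psi$ be the step map with $T_\Psi=T_1$ on step functions. It satisfies $\|V_\Psi\|_{S_p}\le\|L\|_{S_p}$ and $\|\Phi_\cE-\Psi\|_w^2\le\sum_jm_jw_j$. Using $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$ and optimizing over $w$, we get
\[
r_{n,p}(\Phi)\le\sqrt2\,s_{n,p}+\int\|\Phi-\Phi_\cE\| .
\]
The last term can be made arbitrarily small.
\end{proof}

\section{External Results}\label{sec:ext}

We state the classical results in the form in which they are used. The first follows from its matrix version by averaging over the level sets of $u$ and $v$.

\begin{theoremA}[Grothendieck's inequality; \citealp{krivine79,alon06}]\label{ext:groth}
Let $A\in L^1(\P_0\otimes\P_0)$, and let $u,v$ be simple maps into the unit ball of a Euclidean space. Then $\big|\iint A(x,y)\ip{u(x),v(y)}\big|\le2\|A\|_\square$.
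\end{theoremA}

\begin{theoremA}[Gaussian facts; \citealp{alon06}; \citealp{boucheron13}, Section~3.7]\label{ext:gauss}~
\begin{enumerate}[label=(\roman*)]
\item If $Y,Y'$ are jointly Gaussian standard normal variables with correlation $t$, then $\E[\sign Y\sign Y']=\frac2\pi\arcsin t$.
\item If $h:\R^k\to\R$ is $\tau$-Lipschitz and $g\sim N(0,I_k)$, then $\Var h(g)\le\tau^2$.
\end{enumerate}
\end{theoremA}

\begin{theoremA}[Variance of a U-statistic; \citealp{hoeffding48}]\label{ext:hoeffding}
Let $Z_1,\dots,Z_N$ be i.i.d.\ with $N\ge2$. Let $h$ be symmetric and square-integrable, and put $h_1(z)=\E h(z,Z_2)$. Then
\[
\Var\Big(\frac1{N(N-1)}\sum_{i\ne j}h(Z_i,Z_j)\Big)\le\frac{4\,\E h_1(Z_1)^2}N+\frac{2\,\E h(Z_1,Z_2)^2}{N(N-1)} .
\]
\end{theoremA}

\end{document}
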